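# Critical Preview Horizons for Reaction-Diffusion PDEs with Stochastic Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a reaction-diffusion partial differential equation (PDE) whose boundary input delay jumps among values $0<\tau_1<\dots<\tau_r$. We ask how far in advance the delay must be known for the plant to be stabilizable at every reactivity coefficient. The jumps may have any size. Suppose first that the delay is a Markov process with a known bound on its transition rates, and that its two largest values communicate directly at rates bounded below. The critical preview is then the *second largest* delay $\tau_{r-1}$. Any longer preview allows mean-square stabilization at every prescribed rate. With any shorter preview, no controller, linear or not, stabilizes a sufficiently unstable plant. If stability must instead be uniform over all delay paths, or over all transition rates, the critical preview is $\tau_r-d$. Here $d$ is the *greatest common divisor* of the differences $\tau_r-\tau_i$, and $d=0$ if they are incommensurate. Stabilizability at exactly the critical previews is left open, except that arbitrary mean-square rates are shown to be impossible at the first one.

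## 1. Introduction

### 1.1 Delay compensation for parabolic PDE systems

A constant input delay of any length can be compensated in a reaction-diffusion plant, either by backstepping [1] or by predicting the finitely many unstable modes [2]. Predictors designed for a constant delay tolerate small time-varying errors [3,4]. A predictor built on the current delay value tolerates jumps whose size and frequency are suitably restricted [5]. The exact predictor for a time-varying delay [6] has no smallness condition, but it inverts the map $t\mapsto t-\tau(t)$. It therefore needs $\dot\tau<1$ and knowledge of $\tau$ one full delay ahead.

### 1.2 Control under random and switching delays

Kong and Bresch-Pietri [7] studied a constant-horizon predictor for finite-dimensional systems with a finite-state Markov delay. Guan, Qi and Diagne [8] carried this model to the reaction-diffusion equation, under a condition $\mathbb E|\tau(t)-\tau_0|^2\le\varepsilon(\lambda,q^\star)$. Here $\tau_0$ is a nominal delay, $\lambda$ is the reactivity coefficient, and $q^\star$ bounds the transition rates. The recent analysis of delayed hyperbolic systems with Markov parameters [9] also assumes a small mismatch. Exact stabilizability conditions are known for linear time-invariant control over discrete-time random-delay channels [10].

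The closest work on advance knowledge of a switching delay is by Jungers, D'Innocenzo and Di Benedetto [11]. They treat finite-dimensional discrete-time plants in which each packet's delay is fixed at emission. They characterize controllability when enough delays are known in advance, and raise the design problem for bounded look-ahead. In the model of [7,8], the delay is selected at reception, so a command may reach the plant several times or never. To our knowledge, no preview threshold is known for this model.

### 1.3 Contributions

We keep the plant and the delay of [8], remove the smallness condition, and let the controller see the delay $h$ time units ahead.

- **Mean-square threshold.** Theorem 1 gives the critical preview for a chain with bounded rates on a given transition graph. Its negative statements also need a lower bound on the two rates of one edge. The threshold is at most $\tau_{r-1}$, however large $\tau_r$ is. The proof uses each foreseen jump as an actuator.
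- **Uniform threshold.** Theorem 2 shows that the critical preview for stability uniformly over all paths is $\tau_r-d$. Corollary 1 shows that the same threshold applies to mean-square bounds that are uniform in $q^\star$.

In both cases every $\lambda$ can be handled above the threshold, and no sufficiently large $\lambda$ can be handled below it.

We use the modal reduction of [2] and the moment method of [12]. Steering by approximate derivatives of impulses is classical. We also borrow the waiting periods of act-and-wait control [13] and the periodic increments of repetitive control [14].

Section 2 states the problem. Sections 3 and 4 establish the two thresholds. Section 5 evaluates them on the example of [8], and Section 6 concludes.

**Notation.** The symbol $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is an $L^2$ norm. The $\sigma$-field generated by the delay on $[0,t]$ is $\mathcal F_t$. Positive constants $c,C$ may change from line to line and never depend on the delay path.

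## 2. Boundary Control with Delay Preview

### 2.1 Problem statement

For $\lambda>0$ and $u_0\in L^2(0,1)$, the plant is
$$
u_t=u_{xx}+\lambda u,\qquad u(0,t)=0,\qquad u(1,t)=v(t):=U(t-\tau(t)),\qquad u(\cdot,0)=u_0. \tag{1}
$$
A *path* is a right-continuous function $\tau:[0,\infty)\to\{\tau_1,\dots,\tau_r\}$, $r\ge2$, with finitely many jumps on bounded intervals. The command $U(s)$ is *played* at time $t$ if $t-\tau(t)=s$.

**Definition 1.** Fix $u_0$. A *control with preview* $h\ge0$ assigns to every path a function $U\in L^2_{\rm loc}(\mathbb R)$ vanishing on $(-\infty,0)$. Paths that agree on $[0,s+h]$ must receive functions that agree on $(-\infty,s]$. When the path is random, $U$ must also be jointly measurable.

This includes every well-posed deterministic feedback law with that preview, whether nonlinear, dynamic or adaptive.

**Assumption 1.** The delay is a Markov process with measurable rates satisfying $|q_{ij}(t)|\le q^\star$ for all $i,j$. It jumps only along the edges of a connected undirected graph $\mathcal G$ on $\{1,\dots,r\}$.

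Put $d_i=\tau_r-\tau_i$ for $i<r$. Let $d$ be the largest positive number of which all $d_i$ are integer multiples, with $d=0$ if there is none. Define
$$
h_{\rm ms}=\max_{\{i,j\}\in\mathcal G}\min(\tau_i,\tau_j),\qquad h_{\rm unif}=\tau_r-d .
$$
Then $h_{\rm ms}\le\tau_{r-1}\le h_{\rm unif}$, and $h_{\rm ms}=\tau_{r-1}$ when $\{r-1,r\}$ is an edge.

**Assumption 2.** For some edge $\{i,j\}$ with $h_{\rm ms}=\tau_i<\tau_j$, one has $q_{ij}(t),q_{ji}(t)\ge q_\star>0$ for all $t$.

Assumption 2 is used only in the negative parts of Theorem 1.

### 2.2 Modal representation and well-posedness

The solution of (1) is defined by its coefficients $z_n=\sqrt2\int_0^1u\sin(n\pi x)\,dx$, which satisfy
$$
\dot z_n=\mu_nz_n+b_nv,\qquad \mu_n=\lambda-n^2\pi^2,\qquad b_n=\sqrt2(-1)^{n+1}n\pi .
$$
For a given $N$, let $z=(z_n)_{n\le N}$, $A={\rm diag}(\mu_n)_{n\le N}$, $B=(b_n)_{n\le N}$ and $\phi(t)=e^{-At}B$. Then
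$$
z(t)=e^{At}\Big(z(0)+\int_0^t\phi(s)v(s)\,ds\Big). \tag{2}
$$
By the Vandermonde determinant, $\phi(t),\phi'(t),\dots,\phi^{(N-1)}(t)$ is a basis of $\mathbb R^N$ for every $t$.

**Lemma 1.** If $v$ is locally bounded, then $u\in C([0,\infty);L^2)$. Suppose also that $\mu_{N+1}<-\omega$ and that $|z(t)|+|v(t)|\le Ce^{-\omega t}\|u_0\|$, either pathwise or in root mean square. Then $\|u(t)\|\le Ce^{-\omega t}\|u_0\|$ in the same sense.

*Proof.* Minkowski's inequality gives
$$
\|u(t)\|\le|z(t)|+e^{\mu_{N+1}t}\|u_0\|+\int_0^t\mathcal K(t-s)|v(s)|\,ds,\qquad \mathcal K(t)^2=\sum_{n>N}b_n^2e^{2\mu_nt}.
$$
The kernel is $O(t^{-3/4})$ at zero and $O(e^{\mu_{N+1}t})$ at infinity. Hence $e^{\omega t}\mathcal K(t)$ is integrable, which gives the decay. Continuity holds because the forced part of $u$ is the convolution of a locally integrable $L^2$-valued kernel with a locally bounded function. ∎

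**Lemma 2.** For $\ell,\ell_0>0$ there is $c>0$ such that $\int_F(p^T\phi)^2\ge c|p|^2$ for all $p\in\mathbb R^N$ and all $F\subset[0,\ell]$ of measure at least $\ell_0$.

*Proof.* Otherwise, compactness gives a unit vector $p$ and a weak-$*$ limit $f\ge0$ of indicator functions with $\int f\ge\ell_0$ and $\int f\,(p^T\phi)^2=0$. This is impossible, because $p^T\phi$ has finitely many zeros. ∎

## 3. Mean-Square Stability Analysis

As in [8], we measure the plant in $L^2$ and the actuator in $H^2$:
$$
V(t)=\|u(t)\|^2+\|U\|^2_{H^2(t-\tau_r,t)} .
$$
The negative statements use the weaker cost
$$
\mathcal C_\omega=\mathbb E\int_0^\infty e^{2\omega t}\big(\|u(t)\|^2+U(t)^2\big)\,dt .
$$

**Theorem 1.** Let Assumption 1 hold.

(a) Let $h>h_{\rm ms}$. For all $\lambda,\omega>0$ there is a linear controller with preview $h$ such that $\mathbb EV(t)\le Ce^{-2\omega t}\|u_0\|^2$ for all $u_0$ and $\tau(0)$. The controller and $C$ depend on the rates only through $\mathcal G$ and $q^\star$.

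Let Assumption 2 also hold, and let $\tau(0)=\tau_i$.

(b) Let $h<h_{\rm ms}$. Put $g=\tau_i-h$, $\Delta=\tau_j-\tau_i$ and $\kappa=\mu_1-q^\star/2$. Suppose that $\kappa>0$ and
$$
q_\star\big(1-e^{-\mu_1\Delta}\big)^2\big(e^{2\kappa g}-1\big)>4\kappa(1+q_\star g), \tag{3}
$$
which holds for all large $\lambda$. If $z_1(0)\ne0$, then $\mathcal C_0=\infty$ for every control with preview $h$.

(c) Let $h\le h_{\rm ms}$. For every $\lambda$ there is $\omega>0$ such that, if $z_1(0)z_2(0)\ne0$, then $\mathcal C_\omega=\infty$ for every control with preview $h$.

Thus, under both assumptions and for each fixed $\lambda$, all mean-square decay rates are attainable if and only if $h>h_{\rm ms}$.

### 3.1 Controller design above the threshold

By discarding preview, we may assume $h_{\rm ms}<h\le\tau_r$. Fix $N\ge1$ with $\mu_{N+1}<-\omega$. We first work with the *reference chain*, which has rate $q^\star$ in both directions on every edge and starts from a given state.

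Let $\chi_j(t)=\mathbf 1\{\tau(t)=\tau_j\}$, and let $[\chi_j](J)$ be its increment at a jump time $J$. The total effect of a control on the first $N$ modes is
$$
\Gamma U=\int_0^\infty\phi v=\sum_j\int\chi_j(t)U(t-\tau_j)\phi(t)\,dt .
$$
For an integrable $f$ supported in $[\alpha,\alpha']\subset[0,\infty)$,
$$
\int\chi_jf=\chi_j(\alpha)\int f+\sum_{J\in(\alpha,\alpha']}[\chi_j](J)\int_J^\infty f. \tag{4}
$$

Let $\mathcal R(S)$ be the mean-square closure of the random vectors $\Gamma U$, where $U$ has preview $h$, vanishes outside $[0,S]$, and is bounded by a deterministic constant. This is a closed linear space. The number of jumps in a bounded interval is square integrable, so sums of uniformly bounded terms over these jumps converge in mean square.

A pulse with vanishing moments has almost no effect when it is played in full. If it straddles a foreseen jump, only half of it is played there, and that half acts as an impulse. Unforeseen jumps may also cut the pulse. The next lemma removes the resulting errors by induction on the order of the impulse.

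**Lemma 3.** Let $k\ge0$ and $S\ge\tau_r$, and let $J$ be the $m$-th jump time for some $m$. Let $\zeta$ be a bounded $\mathcal F_J$-measurable scalar that vanishes unless $\tau_r\le J\le S$. Then $\zeta\phi^{(k)}(J)\in\mathcal R(S+k\tau_r)$.

*Proof.* Assume the claim for all orders below $k$; for $k=0$ this assumes nothing. Choose a bounded function $\varphi$ supported in $[-1,1]$ such that
$$
\int_{-1}^1y^l\varphi\,dy=0,\qquad\int_0^1y^l\varphi\,dy=k!\,\delta_{lk},\qquad 0\le l\le k .
$$
One can take a polynomial on each half of the interval. Put $\varphi_\eta(y)=\eta^{-k-1}\varphi(y/\eta)$. Take $\eta$ smaller than $\tau_1$, than $h-h_{\rm ms}$, and than half of every gap between delay values.

In this proof, $\tau_i$ denotes the smaller of $\tau(J-)$ and $\tau(J)$, so that $\tau_i\le h_{\rm ms}$. Define the disjoint windows
$$
I_j=(t_j-\eta,\,t_j+\eta],\qquad t_j=J+\tau_j-\tau_i .
$$
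Let $\nu_\eta$ count the jumps other than $J$ in these windows. Let $\Omega_\eta\in\mathcal F_J$ be the event that none of them precedes $J$. Set
$$
U_\eta(s)=\zeta\,\mathbf 1_{\Omega_\eta}[\chi_i](J)\,\varphi_\eta(s+\tau_i-J).
$$
This control is bounded and supported in $[0,S]$. It uses the path only up to $J$ and vanishes for $s<J-h$, so it has preview $h$.

Apply (4) on $I_j$ to $f_j(t)=\varphi_\eta(t-t_j)\phi(t)$. Taylor's formula gives
$$
\int f_j=O(\eta),\qquad\int_J^\infty f_i=\phi^{(k)}(J)+O(\eta).
$$
For any other jump $J'\in I_j$, expansion about $J'$ gives
$$
\int_{J'}^\infty f_j=\sum_{l<k}\Big(\int_{J'}^\infty\varphi_\eta(t-t_j)\frac{(t-J')^l}{l!}\,dt\Big)\phi^{(l)}(J')+O(1),
$$
because $\int|\varphi_\eta|=O(\eta^{-k})$. All implied constants are deterministic and independent of $\eta$. Since $[\chi_i](J)^2=1$, we obtain
$$
\Gamma U_\eta=\zeta\mathbf 1_{\Omega_\eta}\big(\phi^{(k)}(J)+O(\eta)+O(\nu_\eta)\big)+\sum_{J'>J}\sum_{l<k}\zeta_{J',l}\,\phi^{(l)}(J'). \tag{5}
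$$

For fixed $\eta$, the coefficients $\zeta_{J',l}$ are uniformly bounded. They are $\mathcal F_{J'}$-measurable because $J'>J$, and they vanish unless $\tau_r\le J'\le S+\tau_r$. By the induction hypothesis, the double sum belongs to $\mathcal R(S+k\tau_r)$. Hence so does the first term of (5).

Almost surely, no two jump times differ by exactly a difference of delay values. Therefore $\nu_\eta\to0$ and $\mathbf 1_{\Omega_\eta}\to1$ almost surely as $\eta\to0$. Where $\zeta\ne0$, the count $\nu_\eta$ is at most the number of jumps in $[0,S+\tau_r]$. By dominated convergence, the first term of (5) tends to $\zeta\phi^{(k)}(J)$ in mean square. ∎

**Proposition 1.** Put $T=(N+2)\tau_r+2$. For every $y\in\mathbb R^N$ and $\epsilon>0$, there is a control $U$ with preview $h$, supported in $[0,T-\tau_r]$, such that $\mathbb E|y+\Gamma U|^2\le\epsilon$ under the reference chain. It can be chosen smooth, with $U,\dot U,\ddot U$ bounded by a deterministic constant.

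*Proof.* For each $i$, Lemma 2 provides a bounded function $c_i$ supported in $[\tau_r,\tau_r+1]$ with $\int c_i(s)\phi(s+\tau_i)\,ds=-y$. Let $U^0=c_i$ if the delay equals $\tau_i$ at time $\tau_r$. Formula (4) with $\alpha=\tau_r$ gives
$$
\Gamma U^0=-y+\sum_{\tau_r<J\le2\tau_r+1}Y_J,
$$
where the vectors $Y_J$ are uniformly bounded and $\mathcal F_J$-measurable. Expand $Y_J$ in the basis $\phi(J),\dots,\phi^{(N-1)}(J)$. Lemma 3 then shows that $-y\in\mathcal R((N+1)\tau_r+1)$.

Finally, convolve an approximating control with a mollifier supported in $[0,\delta]$, $\delta<1$. This preserves the preview. As $\delta\to0$, the effects $\Gamma U$ converge pathwise and boundedly. ∎

*Proof of Theorem 1(a).* Let $U_n(s;\tau)$ be the control of Proposition 1 for the $n$-th unit vector, chosen separately for each of the $r$ initial delays. Use the sampled feedback
$$
U(kT+s)=\sum_{n\le N}z_n(kT)\,U_n\big(s;\tau(kT+\cdot)\big),\qquad0\le s<T. \tag{6}
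$$
The commands of a block are played only within that block. Since $h\le\tau_r$, they depend on the path only up to the end of the block. In particular, $z(kT)$ is $\mathcal F_{kT}$-measurable.

On one block, a path with $m$ jumps along edges has density at most $(q^\star)^m$ under the true chain. Under the reference chain, its density is at least $(q^\star)^me^{-rq^\star T}$. By (2), the Markov property and the Cauchy–Schwarz inequality,
$$
\mathbb E\big[|z((k+1)T)|^2\,\big|\,\mathcal F_{kT}\big]\le N\epsilon\,e^{(2\mu_1+rq^\star)T}\,|z(kT)|^2 .
$$
Since $T$ does not depend on $\epsilon$, the factor can be made at most $e^{-2\omega T}$. Throughout block $k$, the quantities $z,v,U,\dot U,\ddot U$ are bounded by $C|z(kT)|$. Lemma 1 completes the proof. ∎

### 3.2 Obstruction at and below the threshold

Let $h\le\tau_i<\tau_j$, with $i,j$ as in Assumption 2, and put $\Delta=\tau_j-\tau_i$. Suppose that $\mathcal C_\omega<\infty$. Fix a mode $n$ with $\mu:=\mu_n\ne0$ and $z_n(0)\ne0$. Put
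$$
\beta=2\omega-q^\star,\qquad\kappa=\mu+\beta/2,
$$
and assume $\kappa>0$.

A *history* $\sigma=(t_1<\dots<t_m)$ denotes the path that starts at $\tau_i$, alternates between $\tau_i$ and $\tau_j$ at these times, and never jumps again. Its last jump time is $t_\sigma$, with $t_\emptyset=0$. Give histories the measure $d\sigma=q_\star^m\,dt_1\cdots dt_m$, with unit mass at $\emptyset$. The formula for the path density gives, for every nonnegative functional $F$ of the path on $[0,t]$,
$$
\mathbb EF\ge e^{-q^\star t}\int_{t_\sigma<t}F(\sigma)\,d\sigma .
$$
Both $U(s)$ and $z_n(s)$ are functionals of the path on $[0,s+\tau_j]$. Hence
$$
\int d\sigma\Big(\int_{t_\sigma-\tau_j}^\infty e^{\beta s}U^\sigma(s)^2ds+\int_{t_\sigma}^\infty e^{\beta s}z_n^\sigma(s)^2ds\Big)<\infty. \tag{7}
$$

For almost every $\sigma$, including $\emptyset$, we may therefore define
$$
Y^\sigma(s)=\int_s^\infty e^{-\mu(s'-s)}U^\sigma(s')\,ds',\qquad X^\sigma(t)=Y^\sigma(t-\tau_j),\qquad D^\sigma(t)=X^\sigma(t)-X^\sigma(t+\Delta).
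$$
For families of functions indexed by histories, put
$$
\|f\|_*^2=\int d\sigma\int_{t_\sigma}^\infty e^{\beta t}f^\sigma(t)^2\,dt .
$$
Young's inequality with the kernel $e^{-\kappa t}$, together with (7), gives $\|X\|_*<\infty$. A change of variable gives
$$
\|X-D\|_*\le e^{-\beta\Delta/2}\|X\|_*, \tag{8}
$$
so $\|D\|_*<\infty$ as well.

**Lemma 4.** One has $\|D\|_*>0$. For $t>t_\sigma$, let $\sigma t$ be the history $\sigma$ with one more jump at $t$, and let $\tau'$ be its final delay. Then, for almost every $(\sigma,t)$,
$$
Y^{\sigma t}(s)-Y^\sigma(s)=\pm e^{\mu(s-t+\tau')}D^\sigma(t)\qquad\text{for all }s\le t-h, \tag{9}
$$
with a sign independent of $s$.

*Proof.* Let $\tau''$ be the final delay of $\sigma$. For $t\ge t_\sigma$, the functions $z_n^\sigma(t)$ and $-b_nY^\sigma(t-\tau'')$ solve the same scalar equation. Their difference is a multiple of $e^{\mu t}$ and is square integrable with weight $e^{\beta t}$. Since $\kappa>0$, it vanishes:
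$$
z_n^\sigma(t)=-b_nY^\sigma(t-\tau''). \tag{10}
$$
For $\sigma=\emptyset$ and $t=0$, this gives $Y^\emptyset(0)\ne0$. Thus, for $0<t<\tau_i$,
$$
D^\emptyset(t)=Y^\emptyset(0)e^{\mu t}(e^{-\mu\tau_j}-e^{-\mu\tau_i})\ne0,
$$
which proves $\|D\|_*>0$.

The controls for $\sigma$ and $\sigma t$ agree before $t-h$. Hence $Y^{\sigma t}-Y^\sigma$ is a multiple of $e^{\mu s}$ on $s\le t-h$. Since $h\le\tau_i$, the boundary signals agree before $t$, so $z_n^{\sigma t}(t)=z_n^\sigma(t)$. By (10),
$$
Y^{\sigma t}(t-\tau')=Y^\sigma(t-\tau'').
$$
As $\{\tau',\tau''\}=\{\tau_i,\tau_j\}$, this identifies the multiple and proves (9). ∎

**Lemma 5.** Suppose that, for almost every $(\sigma,t)$ and all $0<y<L$,
$$
|f^{\sigma t}(t+y)-f^\sigma(t+y)|\ge\theta e^{\mu y}|D^\sigma(t)| .
$$
Then
$$
q_\star\theta^2\,\frac{e^{2\kappa L}-1}{2\kappa}\,\|D\|_*^2\le2(1+q_\star L)\,\|f\|_*^2 .
$$

*Proof.* Square the hypothesis and use $(a-b)^2\le2a^2+2b^2$. Multiply by $q_\star e^{\beta(t+y)}$ and integrate in $\sigma,t,y$. Since $q_\star\,d\sigma\,dt=d(\sigma t)$, the term containing $f^{\sigma t}$ contributes at most $2\|f\|_*^2$. The other term contributes at most $2q_\star L\|f\|_*^2$. ∎

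*Proof of Theorem 1(b).* Take $n=1$ and $\omega=0$. For $0<y<g$, equation (9) applies at both $s=t+y-\tau_i$ and $s=t+y-\tau_j$. Moreover,
$$
e^{\mu\tau'}|e^{-\mu\tau_i}-e^{-\mu\tau_j}|\ge1-e^{-\mu\Delta}.
$$
Lemma 5 therefore applies with $f=D$, $L=g$ and $\theta=1-e^{-\mu\Delta}$. Since $0<\|D\|_*<\infty$, its conclusion contradicts (3). ∎

*Proof of Theorem 1(c).* Choose $n\in\{1,2\}$ with $\mu_n\ne0$. By (9), Lemma 5 applies with $f=X$, $L=\Delta$ and $\theta=e^{-|\mu|\Delta}$. For large $\omega$, (8) gives $\|X\|_*\le2\|D\|_*$. Hence
$$
q_\star e^{-2|\mu|\Delta}\,\frac{e^{2\kappa\Delta}-1}{2\kappa}\le8(1+q_\star\Delta),
$$
which is false for large $\omega$. ∎

## 4. Stability Analysis Uniformly in the Switching

Controller (6) relies on the rarity of jumps that cut a narrow pulse. Without a bound on the rates, jumps can be synchronized with the commands and with each other, and the threshold changes.

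**Theorem 2.**

(a) Let $h>h_{\rm unif}$. For every $\lambda$ there are $C,\omega>0$ and, for each $u_0$, a control with preview $h$ such that, on every path,
$$
\|u(t)\|+|U(t)|\le Ce^{-\omega t}\|u_0\| .
$$

(b) Let $h<h_{\rm unif}$. For all sufficiently large $\lambda$, if $z_1(0)\ne0$, then no control with preview $h$ satisfies
$$
\sup_{\text{paths}}\ \sup_{t\ge0}\Big(\|u(t)\|^2+\int_t^{t+1}U^2\Big)<\infty. \tag{11}
$$

### 4.1 Controller design above the threshold

**Incommensurate delays.** Suppose $d=0$, so that $\ell:=h-\tau_r>0$. Choose $N\ge1$ with $\mu_{N+1}<0$. Divide the command times into slots of length $\ell$. At the start of a slot, the controller knows
$$
S(s)=\{i:\tau(s+\tau_i)=\tau_i\}
$$
for every $s$ in that slot. Moreover,
$$
\int_0^\infty\phi v=\int U(s)\Big(\sum_{i\in S(s)}e^{-A\tau_i}\Big)\phi(s)\,ds .
$$

Some delay value occupies at least a fraction $1/r$ of $[\tau_r,\tau_r+1]$. Hence $S(s)\ne\emptyset$ on a subset of $[0,\tau_r+1]$ of measure at least $1/r$. In one of the slots meeting this interval, $S$ is therefore constant and nonempty on a set of measure bounded below. By Lemma 2, the Gramian of that slot is at least $cI$.

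In the first slot whose Gramian is at least $cI$, send the least-norm command with $\int\phi v=-z(0)$. Send zero elsewhere. Then $|U|\le C\|u_0\|$, and $z$ and $v$ vanish after a fixed time. Lemma 1 proves Theorem 2(a) in this case.

**Commensurate delays.** Suppose $d>0$. The controller may now be unable to tell whether a command will be played at delay $\tau_r$. It does, however, know the effect of a command that is *repeated with period $d$ forever*. We build the control from such increments.

Let $N$ be the number of positive $\mu_n$. Assume $\mu_{N+1}<0$; Appendix A treats $\mu_{N+1}=0$. Put $\ell=\min(d,h-h_{\rm unif})$ and $K=d_1/d$. For $0\le y<\ell$, write
$$
a_m(y)=U(md+y-\tau_r),\qquad k_m(y)=\frac{\tau_r-\tau(md+y)}d\in\{0,\dots,K\}.
$$
Set $U=0$ outside these slots, and $a_m=0$ for $m<m_0:=\lceil\tau_r/d\rceil$. Then
$$
v(md+y)=a_{m+k_m(y)}(y),
$$
and $v$ vanishes elsewhere. When slot $m$ begins, the path is known up to time $(m-1)d+\ell$. Thus $a_m$ may depend on all the functions $k_{m'}$ with $m'<m$.

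Let $w_m=a_m-a_{m-1}$. For bounded controls, rearranging an absolutely convergent series gives
$$
\int_0^\infty\phi v=\sum_me^{-Amd}G_mw_m,\qquad G_mw=\int_0^\ell M_m(y)\phi(y)w(y)\,dy, \tag{12}
$$
where
$$
M_m(y)=(I-e^{-Ad})^{-1}+\sum_{l=1}^Ke^{Ald}\,\mathbf 1\{k_{m-l}(y)\ge l\}.
$$
The operator $G_m:L^2(0,\ell)\to\mathbb R^N$ is therefore known when $a_m$ is chosen.

The matrices $M_m(y)$ are positive and diagonal, and belong to a fixed set of at most $2^K$ elements. Lemma 2, applied on a set where $M_m$ is constant, gives $\|G_m^*p\|\ge c|p|$. Also $\|G_m^*p\|_\infty\le C|p|$. Hence
$$
R_m=G_m^*(G_mG_m^*)^{-1}
$$
is a uniformly bounded right inverse of $G_m$. The operator $P_m=R_mG_m$ is the orthogonal projection onto the range of $G_m^*$.

Define
$$
\zeta_m=e^{Amd}\Big(z(0)+\sum_{j<m}e^{-Ajd}G_jw_j\Big),\qquad\text{so that}\qquad\zeta_{m+1}=e^{Ad}(\zeta_m+G_mw_m).
$$
The first command $a_{m_0}=-R_{m_0}\zeta_{m_0}$ makes $\zeta_{m_0+1}=0$. It remains to remove the repeated signal while keeping $\zeta$ bounded.

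Fix an integer $L\ge1$ and $\epsilon>0$. A *cycle* starts at an index $m$ with $\zeta_m=0$ and ends at $m'=m+L$. Define $p$ by $G_m^*p=P_ma_{m-1}$, and set
$$
a_m=\dots=a_{m'-1}=G_m^*p+\epsilon R_mp,\qquad a_{m'}=P_{m'}a_m-\epsilon R_{m'}e^{ALd}p. \tag{13}
$$

**Lemma 6.** There are $L$, $\epsilon$ and $\rho<1$, independent of the path, such that every cycle gives $\zeta_{m'+1}=0$ and $\|a_{m'}\|\le\rho\|a_{m-1}\|$.

*Proof.* By (13), $G_mw_m=\epsilon p$ and $G_{m'}w_{m'}=-\epsilon e^{ALd}p$, and the increments in between vanish. Hence $\zeta_{m'+1}=0$.

The contraction is trivial if $p=0$. Otherwise normalize $\|G_m^*p\|=1$, so that $c\le|p|\le C$ and $\|a_{m-1}\|\ge1$. Write
$$
P_{m'}G_m^*p=G_{m'}^*p',\qquad\delta=\|G_m^*p-G_{m'}^*p'\| .
$$
On a set of measure at least $4^{-K}\ell$, the matrices $M_m$ and $M_{m'}$ take constant values $M$ and $M'$. Lemma 2 gives $|Mp-M'p'|\le C\delta$.

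Choose $L$ so large that $e^{ALd}(M')^{-1}M\ge2I$ for every possible pair $M,M'$. Then
$$
\langle G_{m'}^*p',R_{m'}e^{ALd}p\rangle=(p')^Te^{ALd}p\ge2|p|^2-C\delta,
$$
while
$$
\langle G_{m'}^*p',P_{m'}R_mp\rangle=\langle G_{m'}^*p',R_mp\rangle\le|p|^2+C\delta .
$$
Since $\|G_{m'}^*p'\|^2=1-\delta^2$, expanding the square in (13) gives
$$
\|a_{m'}\|^2\le1-\delta^2-2\epsilon|p|^2+C\epsilon\delta+C\epsilon^2\le1-c\epsilon+C\epsilon^2 .
$$
A small $\epsilon$ proves the claim. ∎

Run the cycles consecutively. During a cycle, $\|a_j\|_\infty+|\zeta_j|\le C\|a_{m-1}\|$, so $U$, $v$ and $\zeta$ decay exponentially. By (12), $z(0)+\int_0^\infty\phi v=0$. Therefore
$$
z(t)=-\int_t^\infty e^{A(t-s)}Bv(s)\,ds
$$
decays exponentially too. Lemma 1 and Appendix A complete the proof of Theorem 2(a). ∎

### 4.2 Obstruction below the threshold

When many modes are unstable, a combination of them can isolate one short time interval from several others. The following lemma is proved in Appendix B.

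**Lemma 7.** Fix integers $n_0,m\ge1$ and $\delta_0>0$, and put $N_0=m(n_0+1)$. There is $C$ with the following property. For all large $\lambda$ and any $n_0$ or fewer points $y_j$ with $\delta_0\le|y_j|\le\tau_r$, some $\psi\in{\rm span}\{e^{-\mu_ny}:n\le N_0\}$ satisfies
$$
\begin{aligned}
|\psi(y)-1|&\le C\lambda^{N_0}y^m &&\text{for }0\le y\le1/\lambda,\\
|\psi(y)|&\le C\lambda^{N_0}e^{\lambda\tau_r}|y-y_j|^m&&\text{for }|y|\le\tau_r\text{ and every }j,\\
|\psi(y)|&\le C\lambda^{N_0}e^{-\mu_{N_0}y}&&\text{for }y\ge0 .
\end{aligned}
$$

*Proof of Theorem 2(b).* In this proof, $\lambda$ is large and constants do not depend on it. Assume (11). Put $g=\tau_r-h>d$ and $a(t)=U(t-\tau_r)$. Then $v(t)=a(t)$ when $\tau(t)=\tau_r$, and $v(t)=a(t+d_i)$ when $\tau(t)=\tau_i$. Paths that agree before time $t$ have the same $a$ before time $t+g$.

**Step 1: a pattern of excursions.** The group generated by the $d_i$ is either $d\mathbb Z$ or dense. It therefore contains some $\gamma=\sum_in_id_i\in(0,g)$.

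Form an increasing chain from $0$ by taking $n_i$ steps of size $d_i$ for each $n_i>0$. Form another from $\gamma$ by taking $-n_i$ such steps for each $n_i<0$. The chains have the same endpoint. Stop both at their first common point. This gives finitely many *distinct* points $\xi_l\ge0$ and indices $i_l<r$ such that, for every function $F$,
$$
F(\gamma)-F(0)=\sum_l\pm\big(F(\xi_l+d_{i_l})-F(\xi_l)\big). \tag{14}
$$

Put $g'=(g-\gamma)/2$ and $\epsilon=e^{-\lambda g/2}$. Given $t\ge0$ and a finite union $E\subset[t,t+\epsilon)$ of intervals $[\alpha,\alpha')$, possibly empty, define an operation on paths:

> Reset the path to $\tau_r$ from time $t-g'$ onward. Then give it the value $\tau_{i_l}$ on $E+\xi_l$, for every $l$.

The sets $E+\xi_l$ are disjoint for large $\lambda$. Let $\mathcal S$ be the class of paths obtained from the constant path $\tau_r$ by finitely many operations.

An operation at $t$ erases every pattern that was inserted at a time $\ge t-g'$. The insertion times of the surviving patterns are thus at least $g'$ apart. Consequently, in any window of length $2\tau_r$, the set $\{\tau\ne\tau_r\}$ is covered by at most $n_0$ intervals of length $\epsilon$. The number $n_0$ is independent of $\lambda$ and of $\tau\in\mathcal S$.

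By (11),
$$
\mathcal M=\sup_{\tau\in\mathcal S}\ \sup_{t\in\mathbb R}\ e^{-t}\int_t^{t+\epsilon}|a|<\infty .
$$
Every path in $\mathcal S$ then satisfies
$$
\int_t^{t+\epsilon}|v|\le C\mathcal Me^t. \tag{15}
$$

**Step 2: an excursion must leave the boundary signal almost unchanged.** Fix $\tau\in\mathcal S$, $t$ and $E$, and let $\tau^+$ be the result of the operation. Fix $l$ and put $s_l=t+\xi_l$. Let $\tau^-$ be the path $\tau^+$ reset to $\tau_r$ from time $s_l$ onward. Both paths belong to $\mathcal S$, and $a^+=a^-$ before $s_l+g$.

Before time $s_l+g$, the difference $v^+-v^-$ therefore vanishes wherever $\tau^+=\tau_r$. It also vanishes before $s_l-\tau_r$. On $E+\xi_l$, it equals
$$
a^+(\cdot+d_{i_l})-a^+ .
$$
The rest of its support before $s_l+g$ lies in $[s_l-\tau_r,s_l+\tau_r]$, within distance $\epsilon$ of at most $n_0$ points $s_l+y_j$ with $\delta_0\le|y_j|\le\tau_r$. Here $\delta_0>0$ depends only on $g'$ and the spacing of the points $\xi_l$.

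Choose $m$ with $(m-1)g/2\ge\tau_r$, and take $\psi$ from Lemma 7. For large $\lambda$ we have $\mu_{N_0}\ge2$ and $\epsilon\le1/\lambda$. Both trajectories are bounded and start from $u_0$, so (2) gives
$$
\int_0^\infty\psi(s-s_l)\big(v^+(s)-v^-(s)\big)\,ds=0 .
$$
Apply (15) on $[s_l,s_l+\epsilon)$, near each point $s_l+y_j$, and on consecutive intervals of length $\epsilon$ covering $[s_l+g,\infty)$. The three bounds of Lemma 7 give
$$
\Big|\int_{E+\xi_l}\big(a^+(s+d_{i_l})-a^+(s)\big)ds\Big|
\le C\lambda^{N_0}\Big(e^{\lambda\tau_r}\epsilon^m+\frac{e^{-\lambda g}}\epsilon\Big)\mathcal Me^t
\le C\lambda^{N_0}\epsilon\,\mathcal Me^t. \tag{16}
$$

**Step 3: the control must vanish.** Apply (14) to $F(y)=\int_Ea^+(s+y)\,ds$ and use (16). The paths $\tau^+$ and $\tau$ agree before $t-g'$, so $a^+=a$ before $t+\gamma+g'$. For $\epsilon<g'$, it follows that
$$
\Big|\int_E\big(a(s+\gamma)-a(s)\big)ds\Big|\le C\lambda^{N_0}\epsilon\,\mathcal Me^t .
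$$
The integrand no longer depends on $E$. Approximate the sets where it is positive and negative by finite unions of intervals. This gives
$$
\int_t^{t+\epsilon}|a(s+\gamma)-a(s)|\,ds\le C\lambda^{N_0}\epsilon\,\mathcal Me^t. \tag{17}
$$
For $t<0$ the left side is zero, because $a=0$ before $\tau_r$ and $\gamma+\epsilon<\tau_r$.

Summing (17) at $t-\gamma,t-2\gamma,\dots$ gives
$$
\mathcal M\le C\lambda^{N_0}e^{-\lambda g/2}\mathcal M .
$$
Hence $\mathcal M=0$ for large $\lambda$. The control then vanishes on the constant path, so $z_1$ is unbounded. This contradicts (11). ∎

**Corollary 1.** Fix a connected graph $\mathcal G$ and an initial delay. Consider all chains that satisfy Assumption 1 for some $q^\star$. If $h>h_{\rm unif}$, one controller makes $\mathbb E(\|u(t)\|^2+U(t)^2)$ decay exponentially for all of them, with common constants. Under the hypotheses of Theorem 2(b), no control with preview $h$ keeps
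$$
\sup_t\mathbb E\Big(\|u(t)\|^2+\int_t^{t+1}U^2\Big)
$$
bounded uniformly over these chains.

*Proof.* The first claim follows from Theorem 2(a), whose construction is measurable in the path.

For the second, suppose that such a control $U$ exists, and fix a spanning tree of $\mathcal G$. Given a path $\bar\tau$, consider the chain that at time $t$ moves at rate $n$ along the tree toward $\bar\tau(t)$. Denote its law by $\mathbb P_n$. Then $\mathbb P_n(\tau(t)\ne\bar\tau(t))\to0$ for almost every $t$.

The means $\bar U_n=\mathbb E_nU$ are bounded in $L^2_{\rm loc}$ and have preview $h$ as functions of $\bar\tau$. Their weak limit $\bar U$ along one fixed free ultrafilter has the same preview. By the Cauchy–Schwarz inequality,
$$
\mathbb E_nv(t)-\bar U_n(t-\bar\tau(t))\to0\quad\text{in }L^1_{\rm loc}.
$$
Hence each mode driven by $\bar U$ along $\bar\tau$ is the limit of the corresponding mean mode. By Jensen's inequality and lower semicontinuity, $\bar U$ satisfies (11). This contradicts Theorem 2(b). ∎

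**Remark 1.** The arithmetic obstruction needs more than one unstable mode. If $\pi^2<\lambda<4\pi^2$, preview $\tau_{r-1}$ suffices on every path. Let $S(s)=\{i<r:\tau(s+\tau_i)=\tau_i\}$, and define $U$ recursively by
$$
e^{-\mu_1\tau_r}U(s)+\sum_{i\in S(s)}e^{-\mu_1\tau_i}\big(U(s)-U(s-d_i)\big)=-\frac{z_1(0)}{b_1}e^{\mu_1s}\mathbf 1_{[0,1]}(s).
$$
For $s>1$, the value $U(s)$ is a combination of the $U(s-d_i)$ with nonnegative weights whose sum is uniformly below one. Thus $U$ decays exponentially. Multiplying the recursion by $e^{-\mu_1s}$ and integrating gives $z_1(0)+b_1\int_0^\infty e^{-\mu_1t}v\,dt=0$. Hence $z_1$ decays exponentially, and so does $u$ by Lemma 1.

## 5. Example

The example of [8] has delays $0.3,0.4,0.5,0.6,0.7$ and positive constant rates between all of them. In particular, $q^\star=5$, $q_{45}=1$ and $q_{54}=0.4$. The nominal predictor is simulated there at $\lambda=11$.

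With no preview, Theorem 1(b) applies with $q_\star=0.4$, $\Delta=0.1$ and $g=0.6$. At $\lambda=17$, the left side of (3) exceeds $26$ and the right side is below $23$. Their ratio increases with $\lambda$. Thus, for every $\lambda\ge17$, no causal controller stabilizes this example in mean square from $u_0=\sin(\pi x)$ and $\tau(0)=0.6$. Any preview above $0.6$ restores stabilizability for every $\lambda$.

The table compares the two thresholds on the complete graph.

| Delay values | $d$ | $h_{\rm ms}$ | $h_{\rm unif}$ |
|---|---|---|---|
| $0.3,\ 0.4,\ 0.5,\ 0.6,\ 0.7$ | $0.1$ | $0.6$ | $0.6$ |
| $\pi/10,\ 0.4,\ 0.5,\ 0.6,\ 0.7$ | $0$ | $0.6$ | $0.7$ |
| $0.3,\ 0.4,\ 0.7$ | $0.1$ | $0.4$ | $0.6$ |
| $0.3,\ 0.7$ | $0.4$ | $0.3$ | $0.3$ |

The first two rows show that a small change in the *smallest* delay can raise the uniform threshold to the largest delay. The mean-square threshold is unaffected.

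## 6. Conclusion

A delay with jumps of any size can be compensated at every reactivity coefficient once it is known far enough ahead. Under Assumptions 1 and 2, the critical mean-square preview is determined by the transition graph and never exceeds the second largest delay. For stability uniform in the switching, it is the largest delay minus the greatest common divisor of the delay differences.

The results assume exact preview, and the gains of controller (6) are not estimated. Stabilizability at some positive rate for $h=h_{\rm ms}$, and uniform stabilizability for $h=h_{\rm unif}$, remain open for general $\lambda$.

## Appendix A. The zero eigenvalue in Theorem 2(a)

Suppose $d>0$ and $\mu_{N+1}=0$. Keep the notation of Section 4.1. If $N=0$, a cycle simply sets the command to zero. Define
$$
\nu_m(y)=\sum_{l=1}^K\mathbf 1\{k_{m-l}(y)\ge l\},\qquad\theta_{m_0}=\frac{z_{N+1}(0)}{b_{N+1}},\qquad\theta_{m+1}=\theta_m+\int_0^\ell(a_m+\nu_mw_m)\,dy .
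$$
The controller knows $\theta_m$ when it chooses $a_m$. Since
$$
v(md+y)=a_m(y)+\sum_{l=1}^{k_m(y)}w_{m+l}(y),
$$
exponential decay of $a_m$ and $\theta_m$ implies $z_{N+1}(t)=-b_{N+1}\int_t^\infty v$. This mode then decays exponentially too.

After the first command, fix an integer $n$ and repeat the following procedure. At an index $m$ with $\zeta_m=0$, put
$$
W=\|a_{m-1}\|+|\theta_m|/n .
$$

1. Choose $w_m$ of least norm such that $G_mw_m=0$ and $\int_0^\ell a_m=-\theta_m/n$. Lemma 2 with $N+1$ modes gives $\|w_m\|_\infty\le CW$.
2. Use this command in $n$ consecutive slots. Afterwards $\zeta=0$ and $\theta=\int_0^\ell\nu_mw_m$, so $|\theta|\le CW$.
3. Run $n$ cycles (13). Afterwards $\zeta=0$ and $\|a\|\le C\rho^nW$. The changes of $\theta$ are bounded by a geometric series, so $|\theta|\le CW$ still holds.

These constants do not depend on $n$. The new value of $W$ is at most $C(\rho^n+1/n)W$, which is at most $W/2$ for large $n$. Hence $\|a_m\|_\infty$, $\zeta_m$ and $\theta_m$ decay exponentially. Lemma 1 with $N+1$ modes completes the proof. ∎

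## Appendix B. The proof of Lemma 7

Add or repeat points, if necessary, so that there are exactly $n_0$ of them. List $0,y_1,\dots,y_{n_0}$, each $m$ times, as $x_1,\dots,x_{N_0}$. Let
$$
\mathcal E={\rm span}\{e^{n^2\pi^2y}:n\le N_0\}.
$$
By Rolle's theorem, a nonzero element of $\mathcal E$ has at most $N_0-1$ real zeros, counted with multiplicity. The divided-difference map
$$
P\mapsto\big(P[x_1],\,P[x_1,x_2],\,\dots,\,P[x_1,\dots,x_{N_0}]\big)
$$
is therefore invertible on $\mathcal E$. It is continuous in the nodes, including coincident ones, and does not involve $\lambda$. Its inverse is thus uniformly bounded for nodes in $[-\tau_r,\tau_r]$.

Let $\chi$ be a smooth cutoff equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Put $F(y)=e^{\lambda y}\chi(\lambda y)$. For $\lambda\ge\max(1,2/\delta_0)$, the function $F$ vanishes near every $y_j$, and its derivatives up to order $N_0$ are bounded by $C\lambda^{N_0}$. Its Hermite interpolant $P\in\mathcal E$ therefore has coefficients bounded by $C\lambda^{N_0}$.

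The function $P-F$ vanishes to order $m$ at $0$, and $P$ vanishes to order $m$ at every $y_j$. For $|y|\le\tau_r$, Taylor's formula gives
$$
|P(y)-F(y)|\le C\lambda^{N_0}|y|^m,\qquad|P(y)|\le C\lambda^{N_0}|y-y_j|^m .
$$
The function $\psi(y)=e^{-\lambda y}P(y)$ satisfies the first two bounds of the lemma by these estimates. It satisfies the third by the bound on the coefficients. ∎
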